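\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\one}{\mathbf 1}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}
\title{\bf Strong consistency of the local linear drift estimator under $\alpha$-stable noise depends on the arithmetic of the sampling steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We determine the almost sure behaviour of the local linear drift estimator for a stochastic differential equation driven by an $\alpha$-stable L\'evy motion, $1<\alpha<2$, when all samples are read from one path. The solution is stationary and geometrically mixing, with regular coefficients and invariant density, and the kernel is bounded with compact support. The step $\Delta_n$ and the bandwidth $h_n$ are comparable to regularly varying sequences of negative index, and $n\Delta_nh_n\to\infty$. Apart from a bias $O(h_n^2+\Delta_n)$, the error obeys an exact integral test, normalized by a capacity of the union of the sampling grids. For $\Delta_n=n^{-a}$ and $h_n=n^{-b}$ with $a+b<1$, the known weak consistency can be improved to strong consistency if and only if $b-a/\alpha<(\alpha-1)(1-a-b)$. Otherwise the estimator is almost surely unbounded, yet a rounding of the steps with vanishing relative error makes it strongly consistent. When $b>a/\alpha$ and the steps are rounded to a suitable number of binary places, the constant in the law of the iterated logarithm is $e^{(1-\delta)/\alpha}$, where $\delta=0.086\ldots$ is the exponent of the Erd\H{o}s multiplication table problem.

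\medskip
\noindent\textbf{Keywords}: local linear estimator; stable L\'evy motion; strong consistency; integral test; capacity; multiplication table.

\medskip
\noindent\textbf{Mathematics Subject Classification}: 60F15; 60G52; 60J45; 62G20; 62M05.

\section{Introduction}

Continuous-time models are fitted to discrete records, and their asymptotic theory lets the record grow longer and finer at once. For the diffusion
\begin{equation}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,
\end{equation}
kernel estimators of the drift are well understood in this regime. Bandi and Phillips [1] obtained almost sure consistency of Nadaraya--Watson type estimators when the step is small enough relative to the bandwidth. Fan and Zhang [6] studied local polynomial estimators.

To allow for heavy-tailed jumps, one replaces (1.1) by
\begin{equation}\label{sde}
dX_t=\mu(X_{t-})\,dt+\sigma(X_{t-})\,dZ_t,
\end{equation}
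where $Z$ is a stable L\'evy motion of index $\alpha\in(1,2)$ and skewness $\beta\in[-1,1]$:
\begin{equation}
Ee^{iuZ_1}=\exp\Big\{-|u|^\alpha\Big(1-i\beta\,\mathrm{sgn}(u)\tan\frac{\pi\alpha}2\Big)\Big\}.
\end{equation}
The $n$-th sample is $\{X_{i\Delta_n}:0\le i\le n\}$, and $h_n$ denotes the bandwidth. Long and Qian [13] proved weak consistency and a stable limit theorem for the Nadaraya--Watson estimator of $\mu(x)$. Song and Lin [17] treated the local linear estimator $\hat\mu_n(x)$. They obtained consistency in probability when $n\Delta_nh_n\to\infty$ and, under further conditions, the rate $(n\Delta_nh_n)^{1/\alpha-1}$ in distribution. Later work reduces the influence of large jumps by changing the estimator; see Mies [15] and, for parametric drifts, Kulyk and Masuda [12].

Song and Lin also state that the denominator of $\hat\mu_n(x)$ converges almost surely, and they point this out as an improvement on [13]. Their theorems on the estimator itself remain weak limit theorems. We ask how far these can be improved to almost sure statements. We know of no earlier necessary condition for strong consistency, and no exact almost sure rate, for kernel drift estimators in model \eqref{sde}.

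The answer cannot be read off from the orders of magnitude of $\Delta_n$ and $h_n$. As an example, take any model and kernel satisfying (A.1)--(A.5) below with $\alpha=3/2$, and let $h_n=n^{-1/2}$. The two sequences
\[
\Delta_n=n^{-1/4}\qquad\text{and}\qquad \Delta_n=\lfloor n^{1/16}\rfloor^{-4}
\]
are asymptotically equivalent. Both meet the conditions of the limit theorem in [17], with rate $n^{-1/12}$. We shall see that $\limsup_n|\hat\mu_n(x)|=\infty$ almost surely for the first, whereas $\hat\mu_n(x)\to\mu(x)$ almost surely for the second.

The mechanism is as follows. A large jump affects $\hat\mu_n(x)$ when the last observation before it lies within $h_n$ of $x$. For a single grid this has probability of order $h_n$. As $n$ varies, the grids inspect the path at many different instants before the same jump. The chance that at least one of them finds the path near $x$ is a hitting probability, and it is measured by a capacity. This capacity lies between $h_n$ and $h_n\vee\Delta_n^{1/\alpha}$, up to constants, and depends on how often different grids nearly coincide.

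Under the assumptions of Section 2 we prove an exact integral test, normalized by this capacity, for the error of $\hat\mu_n(x)$ after removal of a bias $O(h_n^2+\Delta_n)$. When $n\Delta_nh_n$ grows like a power of $n$, we also obtain a necessary and sufficient condition for strong consistency. We then evaluate the capacity for several explicit schemes.

Several ideas come from earlier work. The form of the test goes back to Khintchine [10] and Chover [4], for stable processes and stable sums. The contrast between nested and non-nested grids is classical for Riemann sums (Jessen [9], Rudin [16]), and capacity criteria for exceptional times appear in Benjamini et al.\ [2]. Our hitting estimate follows the argument of Benjamini, Pemantle and Peres [3]. We use the density estimates of Kulik [11], a spacing argument of Fouvry and Iwaniec [8], and Ford's theorem [7] on integers with a divisor in a given interval.

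Section 2 gives the estimator and the assumptions. Section 3 states the lemmas and the main results, and Section 4 proves them.

\section{Local Linear Estimator and Assumptions}

The point $x$ is fixed throughout. The letters $c,C,\gamma$ denote positive nonrandom constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. The filtration $(\mathcal F_t)$ satisfies the usual conditions, $Z$ is an $(\mathcal F_t)$-L\'evy process, and $X_0$ is $\mathcal F_0$-measurable. We write $\Pi$ for the jump measure of $Z$ and $\widetilde\Pi$ for its compensated version. Thus
\[
Z_t=\int_0^t\!\!\int z\,\widetilde\Pi(ds,dz),
\]
and the L\'evy measure is $\nu(dz)=c_\alpha(1+\beta\,\mathrm{sgn}\,z)|z|^{-1-\alpha}dz$. All samples come from the same solution $X$ of \eqref{sde}.

Put $T_n=n\Delta_n$, $t_{n,i}=i\Delta_n$ and $U_{n,i}=(X_{t_{n,i}}-x)/h_n$. The subscript $n$ is dropped when it is clear. The estimator of [17] is the intercept of the weighted least squares line fitted to the points $(U_i,(X_{t_{i+1}}-X_{t_i})/\Delta)$ with weights $K(U_i)$. Explicitly,
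\begin{equation}\label{est}
\hat\mu_n(x)=\frac1{T_nh_n}\sum_{i=0}^{n-1}\widehat K_n(U_i)(X_{t_{i+1}}-X_{t_i}),\qquad
\widehat K_n(u)=K(u)\frac{s_2-us_1}{s_0s_2-s_1^2},
\end{equation}
where $s_j=(nh_n)^{-1}\sum_{i<n}K(U_i)U_i^j$. We set $\hat\mu_n(x)=0$ if the denominator vanishes. With $K_j=\int u^jK(u)\,du$, the equivalent kernel (see [5]) is
\[
K^*(u)=K(u)\frac{K_2-uK_1}{K_2-K_1^2}.
\]

The following assumptions are in force in the rest of the paper.

\medskip
\textbf{(A.1).} $\mu\in C^2(\mathbb R)$, the derivatives $\mu'$ and $\mu''$ are bounded, and $\sigma$ is Lipschitz.

\textbf{(A.2).} $0<\sigma_0\le\sigma(y)\le\sigma_1<\infty$ for all $y$.

\textbf{(A.3).} $X$ is stationary, and its strong mixing coefficient at lag $t$ is at most $Ce^{-ct}$.

\textbf{(A.4).} The stationary law has a density $f\in C^1(\mathbb R)$ with $f(x)>0$.

\textbf{(A.5).} $K$ is a bounded probability density vanishing outside $[-1,1]$.

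\textbf{(A.6).} $\Delta_n\asymp n^{-a}\ell_1(n)$ and $h_n\asymp n^{-b}\ell_2(n)$ for some $a,b>0$ and slowly varying functions $\ell_1,\ell_2$. Moreover, $T_nh_n\to\infty$.

\head{Remark 2.1.} Conditions (A.1)--(A.5) describe the setting of [17], with the stationarity of $X$ and the boundedness of $K$ made explicit. The stationary Ornstein--Uhlenbeck process with $\mu(y)=-y$ and $\sigma=1$ is an example; see Masuda [14] for mixing criteria. Neither $K$ nor $Z$ need be symmetric. Condition (A.6) adds regular variation up to constants to the condition of [17], and it leaves the arithmetic of the steps free. It forces $a+b\le1$. Hence $a,b<1$, and for some $\gamma>0$,
\begin{equation}\label{poly}
\Delta_n+h_n+T_n^{-1}+(nh_n)^{-1}\le Cn^{-\gamma}.
\end{equation}

We now define the normalization. For a finite set $F\subset\mathbb R$ and weights $w_s\ge0$, not all zero, let
\[
\mathcal E_h(w)=\sum_{s,t\in F}\frac{w_sw_t}{h\vee|s-t|^{1/\alpha}},\qquad
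\Capa_h(F)=\max_w\frac{(\sum_sw_s)^2}{\mathcal E_h(w)},\qquad \Capa_h(\emptyset)=0.
\]
This is a truncated Riesz capacity of order $1/\alpha$. For nonempty $F$,
\begin{equation}\label{capb}
h\le\Capa_h(F)\le\min\{h|F|,\ h\vee(\operatorname{diam}F)^{1/\alpha}\}.
\end{equation}

Sample sizes are grouped in blocks $I_k=\{n:2^k\le n<2^{k+1}\}$, $k\ge1$. We always write $N=2^k$, and $k(n)$ is the index of the block containing $n$. By (A.6), $\Delta_n\asymp\Delta_N$ and $h_n\asymp h_N$ for $n\in I_k$. Take the union of the grids in a block and cut it into cells:
\[
G_k=\{i\Delta_n:n\in I_k,\ 0\le i<n\},\qquad
d_k=\tfrac13\min_{n\in I_k}\Delta_n,\qquad
F_{k,j}=G_k\cap[jd_k,(j+1)d_k).
\]
The \emph{effective bandwidth} $H_k$ and the rate $\rho_n$ are the nonrandom quantities given by
\begin{equation}
H_k=\frac1N\sum_{j\ge0}\Capa_{h_N}(F_{k,j}),\qquad W_k=T_NH_k,\qquad
\rho_n=\frac{W_{k(n)}^{1/\alpha}}{T_nh_n}.
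\end{equation}
The number of nonempty cells is between $N$ and $CN$. So \eqref{capb} gives
\begin{equation}\label{Hb}
h_N\le H_k\le\min\{C\omega_k,\ h_N|G_k|/N\},\qquad\text{where }\omega_k=h_N\vee\Delta_N^{1/\alpha}.
\end{equation}
Finally, for $n\in I_k$,
\begin{equation}\label{rho}
\rho_n\asymp(T_nh_n)^{1/\alpha-1}\,(H_k/h_N)^{1/\alpha}.
\end{equation}
The first factor is the rate in [17]. The second is the cost of the movement of the grid.

\section{Some Technical Lemmas and Asymptotic Results}

\head{Lemma 3.1.} The process $X$ has a transition density satisfying
\begin{equation}\label{up}
p_t(y,z)\le C(t\wedge1)^{-1/\alpha}\qquad(t>0,\ y,z\in\mathbb R).
\end{equation}
Moreover, there is $t_*\in(0,1]$ such that
\begin{equation}\label{low}
p_t(y,z)\ge ct^{-1/\alpha}\qquad(0<t\le t_*,\ |y-x|\le1,\ |z-y|\le2t^{1/\alpha}).
\end{equation}

\head{Lemma 3.2.} Fix $R\ge1$ and let $h$ be sufficiently small. Let $F\subset[0,\infty)$ be finite, with diameter at most $t_*$. For $s\in F$, let $J_s\subset[x-Rh,x+Rh]$ be a Borel set of measure at least $h/R$. Then
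\[
P(X_s\in J_s\text{ for some }s\in F)\asymp\Capa_h(F),
\]
with constants independent of $h$, $F$ and the sets $J_s$.

\head{Lemma 3.3.} There is $\gamma>0$ such that, for each bounded Borel function $g$ vanishing outside $[-1,1]$,
\[
\frac1{nh_n}\sum_{i=0}^{n-1}g(U_{n,i})=f(x)\int g(u)\,du+O(n^{-\gamma})\quad\text{a.s.}
\]

\head{Remark 3.1.} This is a quantitative form of Lemma 3.3 in [17]. The proof given there uses a tail bound $\exp(-c\sqrt{T_nh_n})$, which need not be summable under (A.6). We give a different proof.

\medskip
The times at which a jump can enter the $n$-th estimator, or some estimator of the $k$-th block, are marked by the predictable indicators
\[
e_n(t)=\sum_{i<n}\one\{|U_{n,i}|\le1\}\one_{(t_{n,i},t_{n,i+1}]}(t),\qquad
\bar e_k(t)=\max_{n\in I_k}e_n(t).
\]
The leading term of the error will be expressed through
\[
M_n(t)=\int_0^t\phi_n(s)\,dZ_s,\qquad
\phi_n(s)=\sigma(X_{s-})\sum_{i<n}K^*(U_{n,i})\one_{(t_{n,i},t_{n,i+1}]}(s).
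\]

\head{Lemma 3.4.} There are $c_1>0$ and predictable $\{0,1\}$-valued processes $\eta_k$, defined for all large $k$, with the following properties.

(i) If $\eta_k(t)=1$, then $|\phi_n(t)|\ge4c_1$ for some $n\in I_k$.

(ii) $\sum_k\eta_k(t)\le C$ for all $t$.

(iii) Almost surely, for all large $k$,
\[
\int_0^\infty\eta_k\,dt\ge cW_k,\qquad
\int_0^\infty\bar e_k\,dt\le CW_k,\qquad
\max_{n\in I_k}\int_0^\infty e_n\,dt\le CT_Nh_N.
\]

Call a sequence of random variables $Y_n$ \emph{admissible} if
\[
Y_n=\int_0^\infty\!\!\int\Theta_n(s,z)\,\widetilde\Pi(ds,dz),\qquad |\Theta_n(s,z)|\le C|z|e_n(s),
\]
with $\Theta_n$ predictable. For example, $M_n(T_n)$ is admissible.

\head{Lemma 3.5.} Let $r_k>0$ and $u_k=W_kr_k^{-\alpha}$, and suppose that $\sum_ku_k<\infty$. Suppose also that one of the following holds:

(a) $k^{\alpha-1}u_k\to0$;

(b) $T_Nh_Nr_k^{-\alpha}\le N^{-\gamma}$ for some $\gamma\in(0,1]$ and all large $k$.

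\noindent Then every admissible sequence satisfies $Y_n=o(r_{k(n)})$ a.s.

\head{Lemma 3.6.} If $r_k>0$ and $\sum_kW_kr_k^{-\alpha}=\infty$, then $\limsup_n|M_n(T_n)|/r_{k(n)}=\infty$ a.s.

\head{Lemma 3.7.} There are random variables $B_n$ with $|B_n|\le C(h_n^2+\Delta_n)$ such that
\[
\hat\mu_n(x)-\mu(x)=B_n+\frac{M_n(T_n)}{f(x)T_nh_n}+o(\rho_n)\quad\text{a.s.}
\]

We can now state the main results.

\head{Theorem 3.1.} Assume (A.1)--(A.6).

(i) If $\sum_k\rho_{2^k}^\alpha=\infty$, then $\limsup_n|\hat\mu_n(x)|=\infty$ a.s.

(ii) If $\sum_k\rho_{2^k}^\alpha<\infty$, and either $a+b<1$ or $k^{\alpha-1}\rho_{2^k}^\alpha\to0$, then $\hat\mu_n(x)\to\mu(x)$ a.s.

\noindent In particular, convergence of the series is necessary and sufficient for strong consistency whenever $a+b<1$, and whenever $(\rho_{2^k})$ is comparable to a nonincreasing sequence.

\head{Theorem 3.2.} Assume (A.1)--(A.6), and let $B_n$ be as in Lemma 3.7. For every positive nondecreasing sequence $\varphi(k)$, almost surely,
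\[
\limsup_{n\to\infty}\frac{|\hat\mu_n(x)-\mu(x)-B_n|}{\rho_n\,\varphi(k(n))}=
\begin{cases}
0&\text{if }\sum_k\varphi(k)^{-\alpha}<\infty,\\
\infty&\text{if }\sum_k\varphi(k)^{-\alpha}=\infty.
\end{cases}
\]
Consequently,
\begin{equation}\label{chover}
\limsup_{n\to\infty}\big(\rho_n^{-1}|\hat\mu_n(x)-\mu(x)-B_n|\big)^{1/\log\log n}=e^{1/\alpha}\quad\text{a.s.}
\end{equation}

To make these results explicit, put
\[
\theta_*=b-\frac a\alpha,\qquad \theta_c=(\alpha-1)(1-a-b),\qquad
\delta=1-\frac{1+\log\log2}{\log2}=0.086071\ldots
\]
We consider two ways of rounding $n^{-a}$:
\begin{align}
\Delta_n&=\lfloor n^\theta\rfloor^{-a/\theta},&&0<\theta\le1,\label{S1}\\
\Delta_n&=2^{-p}\lceil2^pn^{-a}\rceil\ \text{ with }p=\lfloor(a+\theta)k(n)\rfloor,&&0<\theta\le\theta_*.\label{S2}
\end{align}
Both satisfy $\Delta_n/n^{-a}\to1$. Scheme \eqref{S1} gives $n^{-a}$ itself for $\theta=1$, and an integer number of observations per unit time for $\theta=a$. Scheme \eqref{S2} rounds $n^{-a}$ up to $p$ binary places.

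\head{Theorem 3.3.} Assume (A.6).

(i) If $\Delta_n^{1/\alpha}=O(h_n)$, or if every $\Delta_n$ is an integer power of $2$, then $H_k\asymp h_N$.

\noindent In (ii) and (iii), assume also that $h_n\asymp n^{-b}$ and $\theta_*>0$.

(ii) For scheme \eqref{S1}, $H_k\asymp h_NN^{\theta_*}$ if $\theta>\theta_*$, and $ch_NN^\theta/k\le H_k\le Ch_NN^\theta$ if $\theta\le\theta_*$.

(iii) For scheme \eqref{S2}, $H_k\asymp h_NN^\theta k^{-\delta}(\log k)^{-3/2}$ for $k\ge2$.

\head{Corollary 3.1.} Assume (A.1)--(A.5). Let $h_n\asymp n^{-b}$ and $\Delta_n\asymp n^{-a}$, where $a,b>0$ and $a+b<1$.

(i) If $\theta_*<\theta_c$, then $\hat\mu_n(x)$ is strongly consistent for every such choice of steps.

(ii) If $\theta_*\ge\theta_c$ and $\Delta_n=n^{-a}$, then $\limsup_n|\hat\mu_n(x)|=\infty$ a.s.

(iii) If $\theta_*\ge\theta_c$, then under \eqref{S1} or \eqref{S2} the estimator is strongly consistent for $\theta<\theta_c$, and almost surely unbounded for $\theta\ge\theta_c$. It is strongly consistent if all steps are powers of $2$.

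(iv) If $\theta_*>0$, then under \eqref{S2},
\[
\limsup_{n\to\infty}\big(n^{(\theta_c-\theta)/\alpha}|\hat\mu_n(x)-\mu(x)-B_n|\big)^{1/\log\log n}=e^{(1-\delta)/\alpha}\quad\text{a.s.}
\]
The term $B_n$ may be omitted when $(\theta_c-\theta)/\alpha<\min(a,2b)$.

\head{Remark 3.2.} Theorem 3.2(i) of [17] requires $(T_nh_n)^{1-1/\alpha}(h_n+\Delta_n^{1/\kappa})=O(1)$ for some $\kappa>\alpha$. The example in the introduction has $\alpha=3/2$, $a=1/4$ and $b=1/2$, and it satisfies this condition with $\kappa=2$. Here $\theta_*=1/3$ and $\theta_c=1/8$. By Theorems 3.2 and 3.3, almost surely,
\[
\limsup_{n\to\infty}\frac{\log|\hat\mu_n(x)-\mu(x)|}{\log n}=
\begin{cases}
-1/12&\text{if the steps are powers of }2,\\
-1/24&\text{if }\Delta_n=\lfloor n^{1/16}\rfloor^{-4},\\
5/36&\text{if }\Delta_n=n^{-1/4}.
\end{cases}
\]
Scheme \eqref{S1} produces every value in $(-1/12,5/36]$.

\head{Remark 3.3.} The arithmetic of the steps plays no part when $h_n\ge c\Delta_n^{1/\alpha}$. In that case $\rho_n$ is the rate of [17], and Theorem 3.2 gives the exact logarithmic price of an almost sure statement. Even then, $T_nh_n\to\infty$ does not imply strong consistency. If $T_nh_n\asymp(\log n)^q$ with $q>0$, strong consistency holds exactly when $q>1/(\alpha-1)$.

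\head{Remark 3.4.} The form of the weights in \eqref{est} is used only in Lemma 3.7. Replacing $\widehat K_n$ by $K/s_0$ and $K^*$ by $K$ gives Theorems 3.1 and 3.2 for the Nadaraya--Watson estimator of [13], with $|B_n|\le C(h_n+\Delta_n)$. Our lower bounds concern these estimators. They are not minimax bounds.

\section{Proofs}

\head{Proof of Lemma 3.1.} The generator of $X$ is
\[
\mathcal L\psi(y)=\tilde\mu(y)\psi'(y)+\int\big(\psi(y+u)-\psi(y)-u\psi'(y)\one_{|u|\le1}\big)\sigma(y)^\alpha\nu(du),
\]
where $\tilde\mu=\mu-\sigma^\alpha\int_{|u|>1}u\,\nu(du)$. The drift $\tilde\mu$ is Lipschitz. The intensity $\sigma^\alpha$ is Lipschitz and bounded away from $0$ and $\infty$. For such operators, Theorems 3.1 and 3.2(II) of Kulik [11], with zero residual kernel, give a transition density satisfying
\[
\sup_{y,z}\Big|p_t(y,z)-t^{-1/\alpha}g^{t,y}\Big(\frac{z-\chi_t(y)}{t^{1/\alpha}}\Big)\Big|\le Ct^{-1/\alpha+\gamma},\qquad0<t\le1.
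\]
Here $g^{t,y}$ is an $\alpha$-stable density with skewness $\beta$, bounded shift, and scale in a compact subset of $(0,\infty)$. The curve $\chi_t(y)$ solves $\dot\chi_t=v_t(\chi_t)$ with $\chi_0=y$, where $v_t$ is a Gaussian mollification, at scale $t^{1/\alpha}$, of $\tilde\mu-\sigma^\alpha\int_{t^{1/\alpha}<|u|\le1}u\,\nu(du)$.

The densities $g^{t,y}$ are uniformly bounded. This proves \eqref{up} for $t\le1$, and the Chapman--Kolmogorov equation extends it to $t>1$. Next, $|v_t(y)|\le C(|y|+t^{1/\alpha-1})$, so Gronwall's inequality gives $|\chi_t(y)-y|\le Ct^{1/\alpha}$ for $|y-x|\le1$. A stable density of index $\alpha>1$ is continuous and strictly positive on $\mathbb R$, whatever its skewness. Hence the $g^{t,y}$ are uniformly bounded below on compact sets, and \eqref{low} follows for small $t_*$. \hfill$\square$

\head{Proof of Lemma 3.2.} For weights $w$, let $S=\sum_sw_s\one\{X_s\in J_s\}$. By stationarity, (A.4) and \eqref{up},
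\[
ES\ge ch\sum_sw_s,\qquad ES^2\le Ch^2\mathcal E_h(w).
\]
The inequality $P(S>0)\ge(ES)^2/ES^2$ gives the lower bound.

For the upper bound, let $w_s$ be the probability that $s$ is the first element of $F$ with $X_s\in J_s$. By \eqref{low},
\[
P_y(|X_u-y|\le h)\ge\frac{ch}{h\vee u^{1/\alpha}}\qquad(0\le u\le t_*,\ |y-x|\le1).
\]
The Markov property therefore gives, for each $t\in F$,
\[
Ch\ge P(|X_t-x|\le(R+1)h)\ge ch\sum_{s\in F,\,s\le t}\frac{w_s}{h\vee(t-s)^{1/\alpha}}.
\]
Multiplying by $w_t$ and summing over $t$ yields $\mathcal E_h(w)\le C\sum_sw_s$. Thus $\Capa_h(F)\ge c\sum_sw_s$, and the last sum is the hitting probability. \hfill$\square$

\head{Proof of Lemma 3.3.} Since $h^{-1}Eg(U_i)=f(x)\int g+O(h)$, it suffices to consider $V_i=g(U_i)-Eg(U_i)$. We have $|V_i|\le C(\one\{|U_i|\le1\}+h)$ and $E|V_i|\le Ch$. Put $L=(\log n)^2$ and $Q=1+hL/\Delta$. By \eqref{up}, and because $\alpha>1$,
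\begin{equation}\label{kac}
\sum_{j:\,0\le j-i\le L/\Delta}E\big[|V_j|\,\big|\,\mathcal F_{t_i}\big]\le C+\frac{Ch}\Delta\int_0^L(t\wedge1)^{-1/\alpha}dt\le CQ.
\end{equation}
Call $i_1\le\dots\le i_q$ a cluster if its successive gaps are at most $L/\Delta$. Applying \eqref{kac} to the last index, then to the previous one, and so on, we obtain
\[
\sum_{\text{clusters of length }q}E|V_{i_1}\cdots V_{i_q}|\le C_q\,nh\,Q^{q-1}.
\]

Now expand $E(\sum_iV_i)^{2p}$, order the indices in each term, and split them into maximal clusters. By (A.3) and the covariance inequality for bounded variables, the expectation of each term differs by at most $C_pe^{-cL}$ from the product of the expectations over its clusters. This product vanishes if some cluster has length one. Otherwise there are at most $p$ clusters. Hence
\[
E\Big(\sum_iV_i\Big)^{2p}\le C_p\sum_{l=1}^p(nh)^lQ^{2p-l}+C_pn^{2p}e^{-cL}.
\]
By \eqref{poly}, $Q/(nh)=(nh)^{-1}+L/T_n\le Cn^{-4\gamma}$ for a small $\gamma>0$ that does not depend on $p$. Markov's inequality gives
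\[
P\Big(\Big|\sum_iV_i\Big|>nh\,n^{-\gamma}\Big)\le C_pn^{-2p\gamma}.
\]
Take $p>1/(2\gamma)$ and apply the Borel--Cantelli lemma. \hfill$\square$

\head{Proof of Lemma 3.4.} Since $\int K^*=1$, there are $c_2>0$ and a Borel set $A$ of positive measure, contained in $[c_2,1]$ or in $[-1,-c_2]$, on which $|K^*|\ge c_2$. Put $c_1=c_2\sigma_0/4$.

Fix a large $k$ and write $h,d,F_j$ for $h_N,d_k,F_{k,j}$. For each $s\in G_k$, choose $n(s)\in I_k$ such that $s=i\Delta_{n(s)}$ for some $i<n(s)$, and let $J_s=x+h_{n(s)}A$. Choose $R$, independent of $k$, such that $h_n\le Rh$ on $I_k$ and each $J_s$ has measure at least $h/R$. Define
\begin{gather*}
\xi_j=\one\{|X_s-x|\le Rh\text{ for some }s\in F_j\},\qquad
\xi_j'=\one\{X_s\in J_s\text{ for some }s\in F_j\},\\
\eta_k(t)=\one\{c_3\omega_k\le|X_{t-}-x|\le\omega_k/c_3\}\sum_j\xi'_j\one_{((j+2)d,(j+3)d]}(t),\qquad
\zeta_j=\frac1d\int_{(j+2)d}^{(j+3)d}\eta_k\,dt.
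\end{gather*}
The small constant $c_3>0$ is fixed below. The process $\eta_k$ is predictable, and $0\le\zeta_j\le\xi'_j\le\xi_j$.

\head{Proof of (i):} If $s\in F_j$ and $t\in((j+2)d,(j+3)d]$, then $d<t-s\le3d\le\Delta_{n(s)}$. So $X_s\in J_s$ implies $|\phi_{n(s)}(t)|\ge c_2\sigma_0$.

\head{Proof of (ii):} By (A.6) and Potter's bounds, $\omega_l\le C2^{-\gamma(l-k)}\omega_k$ for $l\ge k$. Hence the intervals $[c_3\omega_k,\omega_k/c_3]$ have bounded overlap.

\head{Proof of (iii):} We first compute the means. Condition on $\mathcal F_s$, on the event that $s$ is the first element of $F_j$ with $X_s\in J_s$. Fix $t\in((j+2)d,(j+3)d]$. By \eqref{low}, with conditional probability at least $c$, the increment $X_t-X_s$ has the sign of the elements of $A$ and its modulus lies in $[(t-s)^{1/\alpha},2(t-s)^{1/\alpha}]$. In that case
\[
|X_t-x|=|X_s-x|+|X_t-X_s|\asymp\omega_k.
\]
Thus $E\zeta_j\ge cE\xi'_j$ if $c_3$ is small enough. Lemma 3.2 now gives
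\begin{equation}\label{means}
\sum_jE\zeta_j\asymp\sum_jE\xi_j\asymp NH_k.
\end{equation}

Next we bound the variances. Let $l>j$, and consider the first $s\in F_l$ with $|X_s-x|\le Rh$. By \eqref{low}, the conditional probability that $|X_{(l+1)d}-X_s|\le d^{1/\alpha}$ is at least $c$. Together with \eqref{up}, this yields
\begin{equation}\label{cond}
E[\xi_l\mid\mathcal F_{(j+1)d}]\le CP\big(|X_{(l+1)d}-x|\le C\omega_k\mid\mathcal F_{(j+1)d}\big)\le C\omega_k\big((l-j)d\wedge1\big)^{-1/\alpha}.
\end{equation}
Let $(V_j)$ be either $(\xi_j)$ or $(\zeta_j)$. Each $V_j$ depends only on the path of $X$ over $[jd,(j+3)d]$. For $0<(l-j)d\le k^2$ we use $\operatorname{Cov}(V_j,V_l)\le E\xi_j\xi_l$ and \eqref{cond}. For larger gaps we use (A.3). It follows that
\[
\operatorname{Var}\sum_jV_j\le CNH_k\Big(1+\frac{k^2\omega_k}d\Big)+CN^2e^{-ck^2}.
\]
Since $d\le C\omega_k$ and $H_k\ge h$, we get
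\[
\frac{\operatorname{Var}\sum_jV_j}{(NH_k)^2}\le\frac{Ck^2\omega_k}{T_Nh_N}+CN^2e^{-ck^2}.
\]
This is summable in $k$, by \eqref{poly} and because $T_Nh_N\to\infty$. Chebyshev's inequality, \eqref{means} and the Borel--Cantelli lemma show that, almost surely, $\sum_jV_j\asymp NH_k$ for all large $k$.

Finally, $\int\eta_k\,dt=d\sum_j\zeta_j$, $\int\bar e_k\,dt\le Cd\sum_j\xi_j$, and $dNH_k\asymp W_k$. This proves the first two bounds. The third is Lemma 3.3 with $g=\one_{[-1,1]}$. \hfill$\square$

\head{Proof of Lemma 3.5.} We may assume that $|\Theta_n|\le|z|e_n$. Within the block $I_k$, set $\Theta_n$, $e_n$ and $\bar e_k$ equal to zero after the first time at which $\int_0^t\bar e_k$ or $\max_{n\in I_k}\int_0^te_n$ exceeds its bound in Lemma 3.4(iii). Almost surely this changes only finitely many blocks. We may therefore assume that those two bounds hold surely.

Fix $\varepsilon\in(0,1)$ and write $r=r_k$. Let $\lambda=r/k$ in case (a), and $\lambda=\varepsilon\gamma r/3$ in case (b). Split $Y_n=Y_n'+Y_n''$ according to $|z|\le\lambda$ and $|z|>\lambda$.

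The variable $Y_n'$ is the terminal value of a martingale whose jumps are at most $\lambda$ in modulus. Its predictable quadratic variation is at most $v=CT_Nh_N\lambda^{2-\alpha}$. The exponential supermartingale gives
\[
Ee^{\pm qY_n'}\le\exp\{v\lambda^{-2}(e^{q\lambda}-1-q\lambda)\},\qquad q>0.
\]
Choosing $e^{q\lambda}=1+\lambda\varepsilon r/v$, we obtain the Bennett type bound
\[
P(|Y_n'|>\varepsilon r)\le2\Big(\frac{CT_Nh_N\lambda^{1-\alpha}}{\varepsilon r}\Big)^{\varepsilon r/\lambda}.
\]
In case (a), the exponent is $\varepsilon k$. Since $T_Nh_N\le W_k$, the base is at most $Ck^{\alpha-1}u_k/\varepsilon$, which tends to zero. In case (b), the exponent is $3/\gamma$ and the base is $O(N^{-\gamma})$. In both cases the bound is $O(N^{-2})$, so
\begin{equation}\label{small}
P\Big(\max_{n\in I_k}|Y_n'|>\varepsilon r\Big)=O(2^{-k}).
\end{equation}

The remaining parts have a common bound:
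\[
\max_{n\in I_k}|Y_n''|\le\iint_{|z|>r}|z|\bar e_k\,d\Pi+\Big|\iint_{\lambda<|z|\le r}|z|\bar e_k\,d\widetilde\Pi\Big|+2\iint_{|z|>\lambda}|z|\bar e_k\,\nu(dz)\,ds.
\]
The first term is nonzero with probability at most $CW_kr^{-\alpha}=Cu_k$. The second has second moment at most $CW_kr^{2-\alpha}=Cu_kr^2$. The third is at most $Cr\,u_k(r/\lambda)^{\alpha-1}$, which is $o(r)$ in both cases. Hence, for large $k$,
\begin{equation}\label{large}
P\Big(\max_{n\in I_k}|Y_n''|>2\varepsilon r\Big)\le C\varepsilon^{-2}u_k.
\end{equation}
The bounds \eqref{small} and \eqref{large} are summable in $k$. Apply the Borel--Cantelli lemma and let $\varepsilon\downarrow0$ along a sequence. \hfill$\square$

\head{Proof of Lemma 3.6.} Let $u_k=W_kr_k^{-\alpha}$ and $u_k'=(u_k\wedge1)/\sum_{l\le k}(u_l\wedge1)$. Then $u_k'\to0$ and $u_k'/u_k\to0$, while $\sum u_k'=\infty$ by the Abel--Dini theorem. Replacing $u_k$ by $u_k'$ multiplies $r_k$ by a factor tending to infinity. It therefore suffices to assume that $u_k\to0$ and to prove that the upper limit is at least $c_1$.

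We first show that some $M_n$ has a large jump. For large $m\le m'$, consider the predictable set
\[
\mathcal R=\bigcup_{k=m}^{m'}\{(s,z):\eta_k(s)=1,\ |z|>r_k\}.
\]
Let $\mathcal N_t$ count the atoms of $\Pi$ in $\mathcal R$ up to time $t$, and let $\Lambda_t$ be its compensator. By Lemma 3.4(ii) and (iii),
\[
\Lambda_\infty\ge c\sum_{k=m}^{m'}r_k^{-\alpha}\int_0^\infty\eta_k\,dt\longrightarrow\infty\quad\text{a.s.\ as }m'\to\infty.
\]
The process $e^{\Lambda_t}\one\{\mathcal N_t=0\}$ is the stochastic exponential of $\Lambda-\mathcal N$, so it is a nonnegative local martingale. Hence $P(\mathcal N_\infty=0)\le e^{-y}+P(\Lambda_\infty<y)$ for every $y>0$. It follows that $P(\mathcal N_\infty\ge1)\to1$ as $m'\to\infty$.

On the event $\{\mathcal N_\infty\ge1\}$, Lemma 3.4(i) shows that some $M_n$ with $2^m\le n<2^{m'+1}$ has a jump of modulus greater than $4c_1r_{k(n)}$. So the stopping time
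\[
\tau=\inf\Big\{t:\max_{2^m\le n<2^{m'+1}}|M_n(t)|/r_{k(n)}>2c_1\Big\}
\]
satisfies $P(\tau<\infty)\to1$ as $m'\to\infty$.

We next show that later increments do not cancel this deviation. On $\{\tau<\infty\}$, let $n^*$ be the least index in the above range with $|M_{n^*}(\tau)|\ge2c_1r_{k(n^*)}$. It exists by right continuity, and it is $\mathcal F_\tau$-measurable. The process $\phi(s)=\one\{s>\tau\}\phi_{n^*}(s)/r_{k(n^*)}$, taken to be zero if $\tau=\infty$, is predictable. Each $M_n$ is constant after $T_n$, so on $\{\tau<\infty\}$,
\[
\frac{M_{n^*}(T_{n^*})-M_{n^*}(\tau)}{r_{k(n^*)}}=\int_0^\infty\phi\,dZ.
\]
Moreover,
\[
\int_0^\infty|\phi|^\alpha ds\le\Xi_m:=C\sup_{n\ge2^m}r_{k(n)}^{-\alpha}\int_0^\infty e_n\,ds.
\]
We have $\Xi_m\to0$ a.s., by Lemma 3.4(iii) and because $T_Nh_Nr_k^{-\alpha}\le u_k\to0$.

For every $y>0$, the following standard estimate holds:
\[
P\Big(\Big|\int_0^\infty\phi\,dZ\Big|>c_1\Big)\le Cy+P\Big(\int_0^\infty|\phi|^\alpha ds>y\Big).
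\]
To see it, stop when $\int_0^t|\phi|^\alpha ds$ exceeds $y$. The part of the stopped integral with $|z\phi(s)|\le1$ has second moment at most $Cy$, and the rest has first absolute moment at most $Cy$.

Letting $m'\to\infty$, we conclude that
\[
P\big(|M_n(T_n)|\ge c_1r_{k(n)}\text{ for some }n\ge2^m\big)\ge1-Cy-P(\Xi_m>y).
\]
The events on the left decrease with $m$. Letting $m\to\infty$ and then $y\downarrow0$ shows that their intersection has probability one. \hfill$\square$

\head{Proof of Lemma 3.7.} Write $k=k(n)$. All estimates below hold almost surely for large $n$. Lemma 3.5(a), with $r_k=kW_k^{1/\alpha}$, shows that every admissible sequence is $o(kW_k^{1/\alpha})$. In particular,
\begin{equation}\label{crude}
n^{-\gamma}Y_n=o(W_k^{1/\alpha})\quad\text{for every admissible }(Y_n)\text{ and every }\gamma>0.
\end{equation}
Since $K$ is a density, $K_2>K_1^2$. Lemma 3.3 therefore gives
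\begin{equation}\label{Khat}
\widehat K_n(u)=K^*(u)/f(x)+\epsilon_nK(u)+\epsilon_n'uK(u),
\end{equation}
where the random coefficients $\epsilon_n,\epsilon_n'$ are $O(n^{-\gamma})$ and do not depend on $u$. We substitute
\[
X_{t_{i+1}}-X_{t_i}=\Delta\mu(X_{t_i})+\int_{t_i}^{t_{i+1}}(\mu(X_s)-\mu(X_{t_i}))\,ds+\int_{t_i}^{t_{i+1}}\sigma(X_{s-})\,dZ_s
\]
into \eqref{est}, and denote the three resulting terms by $A_{n,1},A_{n,2},A_{n,3}$.

\head{The term $A_{n,1}$:} The weights satisfy $\sum_i\widehat K_n(U_i)=nh$ and $\sum_i\widehat K_n(U_i)U_i=0$. Taylor's formula and Lemma 3.3 give $|A_{n,1}-\mu(x)|\le Ch^2$.

\head{The term $A_{n,2}$:} Let $g$ be as in Lemma 3.3, and let $\psi\in C^2$ have bounded first and second derivatives. It\^o's formula for $(t_{i+1}-s)\psi(X_s)$ gives
\begin{equation}\label{ito}
\sum_ig(U_i)\int_{t_i}^{t_{i+1}}(\psi(X_s)-\psi(X_{t_i}))\,ds=\sum_ig(U_i)\int_{t_i}^{t_{i+1}}(t_{i+1}-s)\mathcal L\psi(X_s)\,ds+\Delta\,Y_n.
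\end{equation}
Here $Y_n$ is admissible, since its integrand on $(t_i,t_{i+1}]$ is
\[
g(U_i)\,\frac{t_{i+1}-s}\Delta\,\big\{\psi(X_{s-}+\sigma(X_{s-})z)-\psi(X_{s-})\big\}.
\]
So the last term of \eqref{ito} is $o(W_k^{1/\alpha})$, by \eqref{poly} and \eqref{crude}. Also $|\mathcal L\psi|\le C\psi_0$, where $\psi_0(y)=\sqrt{1+y^2}$.

Put $\Psi_n=\int_0^\infty e_n(s)\psi_0(X_s)\,ds$, which is finite. Taking $g=\one_{[-1,1]}$ and $\psi=\psi_0$ in \eqref{ito}, and using Lemma 3.3, we find
\[
\Psi_n\le CT_nh+C\Delta\Psi_n+o(W_k^{1/\alpha}).
\]
Thus $\Psi_n\le CT_nh+o(W_k^{1/\alpha})$. Now take $\psi=\mu$. The left side of \eqref{ito} is then at most $C\Delta T_nh+o(W_k^{1/\alpha})$ in modulus. Applying this to the three functions in \eqref{Khat} gives $|A_{n,2}|\le C\Delta+o(\rho_n)$.

\head{The term $A_{n,3}$:} By \eqref{Khat}, $T_nhA_{n,3}=M_n(T_n)/f(x)+\epsilon_nY_n+\epsilon_n'\widetilde Y_n$ for two admissible sequences $Y_n,\widetilde Y_n$. The last two terms are $o(W_k^{1/\alpha})$ by \eqref{crude}.

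\medskip
We have shown that
\[
\Big|\hat\mu_n(x)-\mu(x)-\frac{M_n(T_n)}{f(x)T_nh_n}\Big|\le C(h_n^2+\Delta_n)+o(\rho_n).
\]
Let $B_n$ be the quantity inside the modulus, truncated at $\pm C(h_n^2+\Delta_n)$. \hfill$\square$

\head{Proof of Theorem 3.1.} For (i), take $r_k=(T_Nh_N)\vee W_k^{1/\alpha}$. Then $\sum_kW_kr_k^{-\alpha}=\sum_k(\rho_N^\alpha\wedge1)=\infty$, and $r_{k(n)}/(T_nh_n)\asymp1\vee\rho_n$. Lemmas 3.6 and 3.7 give
\[
\limsup_n\frac{|\hat\mu_n(x)|}{1\vee\rho_n}=\infty\quad\text{a.s.}
\]

For (ii), take $r_k=T_Nh_N$, so that $u_k=\rho_N^\alpha$. If $a+b<1$, condition (b) of Lemma 3.5 holds. Otherwise condition (a) is assumed. Hence $M_n(T_n)=o(T_nh_n)$ a.s. Since $\rho_n\to0$, Lemma 3.7 proves the claim.

For the last assertion, a summable sequence comparable to a nonincreasing one is $o(1/k)$. Since $\alpha<2$, it satisfies (a). \hfill$\square$

\head{Proof of Theorem 3.2.} Take $r_k=W_k^{1/\alpha}\varphi(k)$, so that $u_k=\varphi(k)^{-\alpha}$ is nonincreasing. If $\sum u_k<\infty$, then $ku_k\to0$, and Lemma 3.5(a) applies because $\alpha<2$. If $\sum u_k=\infty$, Lemma 3.6 applies. In both cases Lemma 3.7 transfers the conclusion to $\hat\mu_n(x)$, since $\varphi$ is bounded below. For \eqref{chover}, use $\varphi(k)=k^{1/\alpha}$ and $\varphi(k)=k^{1/\alpha+\varepsilon}$, and note that $k(n)^{1/\log\log n}\to e$. \hfill$\square$

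\head{Proof of Theorem 3.3.} Write $h=h_N$ and $\Delta=\Delta_N$, and let $k$ be large.

\head{Proof of (i):} In the first case $\omega_k\asymp h$. In the second, $G_k\subset3d_k\mathbb Z$, so $|G_k|\le CN$. Both claims follow from \eqref{Hb}.

\head{Proof of (ii):} Put $D=N^\theta$ and $q=a/\theta$. As $n$ runs over $I_k$, the integer $m=\lfloor n^\theta\rfloor$ takes $\asymp D$ values, each of order $D$. Hence $|G_k|\le CND$, and \eqref{Hb} gives
\begin{equation}\label{Hup}
H_k\le C\min\{Dh,\ \Delta^{1/\alpha}\}.
\end{equation}

For the lower bound we use the points $im^{-q}\in G_k$ with $N/2\le i<N$. Let $\mathcal Q(y)$ be the number of quadruples $(i,m,i',m')$ with $|im^{-q}-i'(m')^{-q}|\le y$. We claim that
\begin{equation}\label{FI}
\mathcal Q(y)\le C(NDk+ND^2y/\Delta).
\end{equation}
This is the spacing bound of Fouvry and Iwaniec [8], and we recall its proof.

Each such quadruple satisfies $|i/i'-(m/m')^q|\le\varepsilon$, where $\varepsilon=Cy/(N\Delta)$. Group the quadruples according to the dyadic sizes $Q_1\le N$ and $Q_2\le CD$ of the reduced denominators of $i/i'$ and $m/m'$. Within a group, $i/i'$ takes $O(Q_1^2)$ values. They are $cQ_1^{-2}$-separated, and each comes from $O(N/Q_1)$ pairs. Likewise, $(m/m')^q$ takes $O(Q_2^2)$ values. They are $cQ_2^{-2}$-separated, and each comes from $O(D/Q_2)$ pairs. The group therefore contributes at most
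\[
\frac{CND}{Q_1Q_2}\min\{Q_1^2(1+\varepsilon Q_2^2),\ Q_2^2(1+\varepsilon Q_1^2)\}
=CND\Big(\frac{Q_1\wedge Q_2}{Q_1\vee Q_2}+\varepsilon Q_1Q_2\Big).
\]
Summing over $Q_1$ and $Q_2$ proves \eqref{FI}.

Let $w_s$ be the number of representations $s=im^{-q}$ as above, and let $w^{(j)}$ be the restriction of $w$ to $F_{k,j}$. The total weight is $\asymp ND$. Since $\theta_*>0$, we have $h^\alpha\le d_k$. Pairs in one cell are at distance less than $d_k$. Decomposing their distances at the levels $y_l=2^lh^\alpha\le2d_k$, $l\ge0$, we get
\[
\sum_j\mathcal E_h(w^{(j)})\le C\sum_ly_l^{-1/\alpha}\mathcal Q(y_l)\le C\big(NDk/h+ND^2\Delta^{-1/\alpha}\big).
\]
By the definition of capacity and the Cauchy--Schwarz inequality,
\begin{equation}\label{Hlow}
H_k\ge\frac{(\sum_sw_s)^2}{N\sum_j\mathcal E_h(w^{(j)})}\ge c\min\{Dh/k,\ \Delta^{1/\alpha}\}.
\end{equation}
Since $\Delta^{1/\alpha}\asymp hN^{\theta_*}$, the bounds \eqref{Hup} and \eqref{Hlow} prove (ii).

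\head{Proof of (iii):} Now put $D=2^pN^{-a}\asymp N^\theta$. We have $\theta\le\theta_*<1$, so $D=o(N)$ and $Dh\le C\Delta^{1/\alpha}$. Distinct points of $G_k$ are at least $2^{-p}\asymp\Delta/D$ apart. Hence, for $s\in F_{k,j}$,
\[
\sum_{t\in F_{k,j}}\frac1{h\vee|s-t|^{1/\alpha}}\le\frac1h+C\sum_{1\le l\le CD}\Big(\frac{l\Delta}D\Big)^{-1/\alpha}\le\frac1h+CD\Delta^{-1/\alpha}\le\frac Ch.
\]
Equal weights therefore give $\Capa_h(F_{k,j})\ge ch|F_{k,j}|$. With \eqref{Hb}, this shows that
\begin{equation}\label{count}
H_k\asymp h|G_k|/N.
\end{equation}

It remains to count the distinct observation times. Let $\mathcal H(v,y,z)$ be the number of positive integers up to $v$ that have a divisor in $(y,z]$. Ford [7, Corollary 2] proved that, for fixed $\lambda>1$ and $1/(\lambda-1)\le y\le v/\lambda$,
\[
\mathcal H(v,y,\lambda y)\asymp\frac v{(\log Y)^\delta(\log\log Y)^{3/2}},\qquad Y=\min(y,v/y)+3,
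\]
with constants depending only on $\lambda$.

As $n$ runs over $I_k$, the number $2^pn^{-a}$ decreases from $D$ to $(2^{-a}+o(1))D$ in steps of size $O(D/N)=o(1)$. So the integers $2^p\Delta_n$ lie in $(D/2,2D]$, and they include every integer in $(y,D]$, where $y=2^{-a/2}D$. The set $2^pG_k$ consists of the products $i\cdot2^p\Delta_n$ with $0\le i<n$. Therefore
\[
\mathcal H(Ny,y,D)\le|G_k|\le1+\mathcal H(4ND,D/2,2D).
\]
On both sides $Y\asymp D$, so $|G_k|\asymp NDk^{-\delta}(\log k)^{-3/2}$. Together with \eqref{count}, this proves (iii). \hfill$\square$

\head{Proof of Corollary 3.1.} By \eqref{rho},
\begin{equation}\label{last}
\rho_n^\alpha\asymp N^{-\theta_c}H_k/h_N\qquad(n\in I_k),
\end{equation}
and $\theta_c>0$. By \eqref{Hb}, $H_k/h_N\le CN^{\theta_*\vee0}$. So (i) follows from Theorem 3.1(ii).

Suppose that $\theta_*\ge\theta_c$, and consider \eqref{S1} or \eqref{S2}. If $\theta<\theta_c$, Theorem 3.3 gives $\rho_N^\alpha\le CN^{\theta-\theta_c}$, which is summable in $k$. If $\theta\ge\theta_c$, it gives $\rho_N^\alpha\ge c/k$, which is not. If the steps are powers of $2$, then $\rho_N^\alpha\asymp N^{-\theta_c}$. Theorem 3.1 now proves (iii). Part (ii) is the case $\theta=1$ of \eqref{S1}.

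Under \eqref{S2}, Theorem 3.3(iii) and \eqref{last} give
\[
\rho_n\asymp n^{(\theta-\theta_c)/\alpha}(\log n)^{-\delta/\alpha}(\log\log n)^{-3/(2\alpha)}.
\]
Substituting this into \eqref{chover} proves the formula in (iv). If $(\theta_c-\theta)/\alpha<\min(a,2b)$, then $B_n=o(\rho_n)$, so $B_n$ may be omitted. \hfill$\square$

\section{References}

\begin{list}{}{\setlength{\leftmargin}{2.4em}\setlength{\labelwidth}{2em}\setlength{\itemsep}{1pt}}
\item[{[1]}] Bandi, F., Phillips, P. (2003) Fully nonparametric estimation of scalar diffusion models. \emph{Econometrica} 71, 241--283.
\item[{[2]}] Benjamini, I., H\"aggstr\"om, O., Peres, Y., Steif, J. (2003) Which properties of a random sequence are dynamically sensitive? \emph{Annals of Probability} 31, 1--34.
\item[{[3]}] Benjamini, I., Pemantle, R., Peres, Y. (1995) Martin capacity for Markov chains. \emph{Annals of Probability} 23, 1332--1346.
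\item[{[4]}] Chover, J. (1966) A law of the iterated logarithm for stable summands. \emph{Proceedings of the American Mathematical Society} 17, 441--443.
\item[{[5]}] Fan, J., Gijbels, I. (1996) \emph{Local Polynomial Modelling and Its Applications}. Chapman and Hall, London.
\item[{[6]}] Fan, J., Zhang, C. (2003) A reexamination of diffusion estimators with applications to financial model validation. \emph{Journal of the American Statistical Association} 98, 118--134.
\item[{[7]}] Ford, K. (2008) The distribution of integers with a divisor in a given interval. \emph{Annals of Mathematics} 168, 367--433.
\item[{[8]}] Fouvry, E., Iwaniec, H. (1989) Exponential sums with monomials. \emph{Journal of Number Theory} 33, 311--333.
\item[{[9]}] Jessen, B. (1934) On the approximation of Lebesgue integrals by Riemann sums. \emph{Annals of Mathematics} 35, 248--251.
\item[{[10]}] Khintchine, A. (1938) Zwei S\"atze \"uber stochastische Prozesse mit stabilen Verteilungen. \emph{Matematicheskii Sbornik} 3(45), 577--584.
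\item[{[11]}] Kulik, A. (2019) Approximation in law of locally $\alpha$-stable L\'evy-type processes by non-linear regressions. \emph{Electronic Journal of Probability} 24. Theorem numbers refer to arXiv:1808.06779.
\item[{[12]}] Kulyk, O., Masuda, H. (2026) LAD estimation of locally stable SDE. arXiv:2603.28564.
\item[{[13]}] Long, H., Qian, L. (2013) Nadaraya--Watson estimator for stochastic processes driven by stable L\'evy motions. \emph{Electronic Journal of Statistics} 7, 1387--1418.
\item[{[14]}] Masuda, H. (2007) Ergodicity and exponential $\beta$-mixing bounds for multidimensional diffusions with jumps. \emph{Stochastic Processes and their Applications} 117, 35--56.
\item[{[15]}] Mies, F. (2018) Estimation of state-dependent jump activity and drift for Markovian semimartingales. arXiv:1811.06351.
\item[{[16]}] Rudin, W. (1964) An arithmetic property of Riemann sums. \emph{Proceedings of the American Mathematical Society} 15, 321--324.
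\item[{[17]}] Song, Y.-P., Lin, Z.-Y. (2012) Local linear estimator for stochastic differential equations driven by $\alpha$-stable L\'evy motions. arXiv:1204.1454.
\end{list}

\end{document}
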